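\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\KK}{\mathcal{K}_S}
\newcommand{\CC}{\mathcal{R}}

\title{Blind Deconvolution without Sparsity: Kernel Recovery from Boundaries between Independent Textures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blind deconvolution algorithms look for sparse gradients and treat texture as a nuisance. We show that the blur can be recovered from texture alone, at the places where one texture occludes another. Let the sharp image consist of independent stationary textures with unknown laws and unknown continuous integrable covariances. We prove that the covariance of the blurred image across two non-parallel straight boundaries determines an arbitrary compactly supported kernel up to translation, provided the two textures at each boundary share a frequency band.

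We then estimate a nonnegative kernel of known radius from one image of side $n$, at any fixed level of white noise. Here an unknown scene with piecewise smooth contours is dilated by $n$, and the textures have integrable cumulants and H\"older, exponentially decaying covariances with known bounds. If no region is flat, consistent estimation is possible exactly when the contours are not all parallel lines. Under a regularity condition, which isotropic textures satisfy, each nonzero Fourier value of the kernel is recovered at rate $n^{-1/2+\epsilon}$, and the exponent $1/2$ is optimal. For noisy polygonal scenes without texture, no estimator is consistent.
\end{abstract}

\section{Introduction}
Since the work of Fergus et al.\ \cite{fergus}, single-image blind deconvolution has been organized around one idea: sharp images have sparse gradients, and blur destroys this sparsity. The usual formation model is
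\begin{equation}\label{eq:model}
y=x\star k_0+\sigma\mathcal N ,
\end{equation}
in which the sharp image $x$ and the kernel $k_0$ are unknown and $\mathcal N$ is Gaussian white noise.

Texture seems useless for this problem. If $x$ is a stationary random field, then so is $x\star h$ for any blur $h$. Without a prior on the texture, the pairs $(x,h\star k_0)$ and $(x\star h,k_0)$ cannot be told apart. Successful algorithms therefore suppress texture and keep strong edges \cite{cholee,xujia}.

Krishnan, Bruna and Fergus \cite{kbf} explained this practice. Their Proposition 3.1 bounds the kernel error given a good approximation of $x$ on some set $\Omega$, under a condition that excludes the aperture problem. They concluded that the role of sparsity is to locate geometry, whether or not it is an accurate prior. They also pointed out that existing schemes are not consistent as the image grows, and suggested that a non-local extraction of geometric structure could give consistency even when the gradients are not sparse. Their proposition does not settle this, because a sharp texture cannot be recovered at a fixed noise level.

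We prove that consistent estimators do exist for piecewise stationary images, and that they need no estimate of $x$. The geometric structure we use is occlusion: the textures on the two sides of a contour are independent before blurring, and the blur correlates them in a rigid way. Our contributions are the following.

First, we prove an identifiability theorem. A straight boundary between two independent stationary textures with overlapping spectra determines the kernel up to a blur along the boundary. Two non-parallel boundaries determine it completely (Theorem \ref{thm:ident}). The covariances are unknown and only need to be continuous and integrable. The kernel is any compactly supported measure of mass one. It may have spectral zeros, and no genericity is assumed.

Second, we construct an estimator from a single noisy image (Theorem \ref{thm:upper}). The scene is dilated while the textures and the nonnegative kernel stay fixed, and the textures satisfy the decay and continuity bounds of Section \ref{sec:model}. The estimator finds the unknown curved contours with a non-local weight. It is consistent whenever two contour points with texture on both sides have non-parallel tangents. Under the regularity condition (H2), it recovers each nonzero Fourier value of $k_0$ at rate $n^{-1/2+\epsilon}$.

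Third, we show that this is sharp (Theorem \ref{thm:lower}). Parallel contours do not suffice, and the exponent $1/2$ cannot be improved. If a polygonal scene has no texture, then no estimator is consistent in the presence of noise, even when the sharp image is known.

For an example, fill a disc and its complement with two independent copies of one isotropic Gaussian texture. The blurred image is a Gaussian field with constant mean, so there are neither heavy tails nor an intensity edge to detect. The kernel is nevertheless recovered, including its phase.

Our results are statistical. The final fitting step is non-convex, we claim no bound on its running time, and we do not analyze the reweighting iteration of \cite{kbf}.

{\it Notations:} $\hat k(\omega)=\int e^{-i\omega\cdot p}\,dk(p)$, and $B_T$ is the closed disc of radius $T$ about $0$. A \emph{kernel} is a compactly supported real measure on $\RR^2$ with mass one and barycenter zero. The last condition removes the translation ambiguity. We write $(u\otimes\bar w)(\eta,\zeta)=u(\eta)\overline{w(\zeta)}$.

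\section{Sparse and Second-Order Approaches}

\subsection{Methods with a Prior}
Levin et al.\ \cite{levin} argue that marginalizing over the image recovers the kernel from a large image drawn from the assumed prior. Donoho \cite{donoho} and Lii and Rosenblatt \cite{lii} identify filters driven by independent non-Gaussian samples. Kuo et al.\ \cite{kuo} give an efficient algorithm for Bernoulli--Gaussian inputs, and Ahmed et al.\ \cite{ahmed} for inputs in a known random subspace. Hall and Qiu \cite{hall} estimate a nonparametric kernel from a known test pattern. In these works the input is specified well enough that a blur cannot be absorbed into it. This fails for a texture of unknown spectrum.

\subsection{Edge-Based Methods}
Joshi et al.\ \cite{joshi} predict sharp edges and regress the kernel on them. Cho et al.\ \cite{radon} observe that a straight edge between flat regions gives one Radon projection of the kernel. Jia \cite{jia} uses occlusion boundaries, through an alpha matte that must first be extracted. We never separate the two layers.

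\subsection{Second-Order Methods}
Goldstein and Fattal \cite{goldstein} estimate $|\hat k_0|$ from a model of the image spectrum and then apply phase retrieval. It is classical that nonstationarity makes phase visible in second-order statistics, as in the cyclostationary method of Tong et al.\ \cite{tong}. Zare et al.\ \cite{zare} treat nonstationary graph signals with known input covariance. Closest in spirit to our work are Hopgood and Rayner \cite{hopgood}, who estimate an all-pole channel from a block-stationary autoregressive source, as the factor common to the blocks. Without a parametric model that common factor is not determined, and we use the transition between blocks instead. Our first step applies the displacement operator of Kailath et al.\ \cite{kailath}. To our knowledge, the uniqueness and estimation results that follow are new.

\section{What an Occlusion Reveals}
This section studies an infinite straight boundary. All proofs are in the appendices.

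Fix a smooth radial probability density $g$ on $B_1$ with $\hat g>0$. For instance, normalize $(g_0\star g_0)^2$, where $g_0$ is a small radial bump. Smoothing the data by $g$ replaces $k$ with the smooth function $K=g\star k$.

An \emph{edge} $e=(\nu,c,r_+,r_-)$ consists of a unit normal $\nu$, an offset $c$, and two continuous integrable covariance functions. It describes an image with independent stationary textures of covariances $r_\pm$ on the half-planes $H_\pm=\{p:\pm(p\cdot\nu-c)>0\}$. We identify it with $(-\nu,-c,r_-,r_+)$. The smoothed blurred image has covariance
\begin{equation}\label{eq:gamma}
\Gamma_{k,e}(a,b)=\sum_\pm\int_{H_\pm}\int_{H_\pm}K(a-p)K(b-q)\,r_\pm(p-q)\,dp\,dq .
\end{equation}
We call the edge \emph{textured} if $\hat r_+\hat r_-\not\equiv0$. The case $r_+=r_-$ is allowed.

\subsection{Rank-Two Structure}
The \emph{displacement} $\DD\Gamma=(\nabla_a+\nabla_b)\Gamma$ vanishes exactly when $\Gamma$ is stationary. For an edge it is parallel to $\nu$. Let $\tau$ be a unit tangent, fix $\xi\in\RR$, and consider the frequency line $\eta\mapsto\xi\tau+\eta\nu$. On it define
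\begin{align*}
u(\eta)&=e^{-ic\eta}\hat K(\xi\tau+\eta\nu), &
G_\pm(\eta)&=\hat r_\pm(\xi\tau+\eta\nu),\\
\rho_\pm(t)&=\int r_\pm(s\tau+t\nu)e^{-is\xi}ds, &
F_\pm(\eta)&=\int_0^\infty\rho_\pm(t)e^{-it\eta}dt,
\end{align*}
and put
$$F=F_++F_-,\qquad \phi=F_+-\overline{F_-},\qquad w=u\phi .$$
Since $\rho_\pm(-t)=\overline{\rho_\pm(t)}$, we have $G_\pm=2\,\mathrm{Re}\,F_\pm$. Hence
\begin{equation}\label{eq:ident}
F=\phi+G_-,\qquad \mathrm{Im}\,F=\mathrm{Im}\,\phi,\qquad |F|^2-|\phi|^2=G_+G_- .
\end{equation}

\begin{lemma}\label{lem:rank}
The covariance $\Gamma=\Gamma_{k,e}$ determines $J_\pm=|u|^2G_\pm$. Moreover the function
$$A(\eta,\zeta)=\iiint \nu\cdot\DD\Gamma(s\tau+t_1\nu,\,t_2\nu)\,e^{-is\xi-it_1\eta+it_2\zeta}\,ds\,dt_1dt_2$$
satisfies $A=u\otimes\bar w+w\otimes\bar u$.
\end{lemma}

On each frequency line, the data thus confine the kernel to a two-dimensional space, although both textures are unknown.

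\subsection{Rigidity}
A line is \emph{good} if $u\not\equiv0$ and $G_+G_-\not\equiv0$. Primes denote the quantities of a second pair $(k',e')$ with the same normal. We do not assume that $e'$ is textured.

\begin{proposition}\label{prop:rigid}
On a good line, $A$ has rank two. If $A'=A$ and $J'_-=J_-$, then $u'$ is a nonzero constant multiple of $u$.
\end{proposition}

Up to scale, linear algebra leaves the candidates $u'=u(1+i\beta\phi)$ with $\beta$ real. When $G_-=0$ they correspond to $F'=F/(1+i\beta F)$, a map familiar from rank-one perturbation theory \cite{simon}. In general we obtain
\begin{equation}\label{eq:key}
(1+i\beta F)(1-i\beta F')-1=\frac{\beta^2\,G_+G_-}{|1+i\beta\phi|^2}.
\end{equation}
The left side is the transform of a causal function and the right side is real, so both vanish. Texture on both sides of the edge then forces $\beta=0$.

\subsection{The Aperture Problem}
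\begin{theorem}\label{thm:ident}
Let $k$ and $k'$ be kernels.
\begin{itemize}
\item[(a)] If $e$ is a textured edge with normal $\nu$, and $\Gamma_{k,e}=\Gamma_{k',e'}$ for some edge $e'$, then $e$ and $e'$ have the same boundary line, and $\partial_\nu(\hat k'/\hat k)=0$ wherever $\hat k\neq0$.
\item[(b)] If $e_1,e_2$ are textured edges with non-parallel normals, and $\Gamma_{k,e_i}=\Gamma_{k',e_i'}$ for some edges $e'_1,e'_2$, then $k'=k$ and $e_i'=e_i$.
\end{itemize}
\end{theorem}

An edge between flat regions reveals $\hat k$ on a single line. A textured edge reveals $\hat k$ everywhere, up to a function of one variable. Some ambiguity of this kind is unavoidable, since a blur along the edge can be absorbed into both textures. Two orientations remove it, whereas no finite number of orientations suffices for flat edges.

\subsection{Stability}
Let $\KK$ be the set of nonnegative kernels supported in $B_S$. For $M\ge1$, let $\CC_M$ be the set of covariance functions with
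$$|r(p)|\le Me^{-|p|/M},\qquad |r(p)-r(q)|\le M|p-q|^{1/M}.$$
The set $\KK$ is weakly compact, and $\CC_M$ is compact in the uniform and $L^1$ norms. For $r\in\CC_M$ the spectrum $\hat r$ is real analytic. An edge with covariances in $\CC_M$ is therefore textured exactly when neither covariance is zero.

\begin{proposition}\label{prop:stable}
Let $k_n\to k$ in $\KK$. Let $e_n$ and $e$ be edges with a common normal and covariances in $\CC_M$, such that the offsets and covariances of $e_n$ converge to those of $e$. On every good line of $(k,e)$ there are scalars $a_n\to1$ with
$$\|u_n-a_nu\|_{C^1(\RR)}=O(\delta_n),\qquad \delta_n=\|A_n-A\|_{L^2}+\|J_{n,-}-J_-\|_{L^2}.$$
\end{proposition}

The bound is linear in the data error, even though recovering the texture spectra is an ill-posed deconvolution. This is the source of the parametric rate below.

\section{The New Estimator}

\subsection{The Image Model}\label{sec:model}
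A \emph{scene} is a finite family of compact simple regular $C^\infty$ arcs in $Q=[0,1]^2$, called \emph{contours}. They meet each other and $\partial Q$ only at their endpoints. The components of their complement are grouped into regions $U_j$, and each contour has different regions on its two sides. The sharp image of side $n$ is
$$x_n=\sum_j \mathbf 1_{nU_j}X_j .$$
The textures $X_j$ are independent, measurable, strictly stationary real fields with all moments finite. Their means are arbitrary and their covariances $r_j$ lie in $\CC_M$. For every $l\ge1$ we assume
$$\int|\mathrm{cum}(X_j(0),X_j(p_1),\dots,X_j(p_l))|\,dp_1\cdots dp_l<\infty .$$
This holds for Gaussian fields and for fields with a finite range of dependence. A region is \emph{flat} if $r_j=0$.

We observe \eqref{eq:model} with $x=x_n$, $k_0\in\KK$ and independent noise, at the points $p$ with $p+B_S\subset nQ$. Only $S$, $M$ and $\sigma$ are known. A contour point is \emph{textured} if neither region adjacent to its contour is flat. We use two conditions.
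\begin{itemize}
\item[(H1)] There are two textured contour points with non-parallel tangents.
\item[(H2)] For each $r_j\ne0$, the spectrum $\hat r_j$ does not vanish on a whole line, and every derivative $\partial_\theta^l\,r_j(\mathrm{Rot}_\theta\,p)$ with respect to the rotation angle exists and is bounded in $(\theta,p)$.
\end{itemize}
One curved textured contour gives (H1). Condition (H2) is needed only for the rate. It holds for every isotropic covariance in $\CC_M$, and for anisotropic exponential covariances.

\subsection{Non-local Weights and Kernel Fitting}\label{sec:est}
Put $z=g\star y$ and $R=S+1$. Fix an integer $m\ge5$ and set
$$L=n^{1-1/m},\qquad \ell=n^{1-2/m},\qquad T=\log^2n .$$
Let $\|\cdot\|_T$ be the $C^1$ norm on $B_T\times B_T$. As in higher-order smoothing \cite{tsybakov}, fix a bounded $\psi$ on $[-1,1]$ with $\int\psi=1$ and $\int v^j\psi(v)\,dv=0$ for $1\le j<m$.

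{\it Windows.} Draw independent \emph{probe} lines $\Lambda_1,\Lambda_2,\dots$ from the motion-invariant measure on lines meeting $Q$. For each probe $\Lambda$, fix orthonormal coordinates $(s,t)$ with $\Lambda=\{s=0\}$, and dilate their origin with the scene. A \emph{window} $\Omega$ on this probe is a curve
$$p_s=(s,P(s)),\quad |s|\le2L,\qquad P(s)=\sum_{j=0}^m\alpha_j(s/L)^j,\quad\alpha_j\in\mathbb Z,$$
with $|P'(s)|\le\log n$ and $p_s+B_{T+R}\subset nQ$ for all $|s|\le2L$. There are $O(n^{m+1})$ windows per probe. Let $\nu_\Omega$ be the upward unit normal at $s=0$.

{\it Local covariances.} For $i=0,\dots,m$, average over the $i$th piece of the window by
$$\langle f\rangle_i=\int\psi(v)\,f(p_{iL/m+\ell v})\,dv .$$
For $a,b\in B_T$ define
$$\Gamma^i_\Omega(a,b)=\langle z(\cdot+a)z(\cdot+b)\rangle_i-\langle z(\cdot+a)\rangle_i\langle z(\cdot+b)\rangle_i-\sigma^2(g\star g)(a-b).$$

{\it Selection.} The weight of a covariance measures its departure from stationarity:
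$$W(\Gamma)=\sup_{a,b\in B_T}e^{-|a|-|b|}\,|\DD\Gamma(a,b)| .$$
Accept a window if $W(\Gamma^i_\Omega)\ge1/\log n$ for every $i$, and $\Gamma^0_\Omega(a,a)\ge1/\log n$ at both points $a=\pm T\nu_\Omega/2$. The score of a pair of accepted windows is
$$W(\Gamma^0_{\Omega_1})\,W(\Gamma^0_{\Omega_2})\,|\det(\nu_{\Omega_1},\nu_{\Omega_2})| .$$
Take the least $N\le n$ for which some pair on the first $N$ probes has score at least $1/\log n$. Select a pair of largest score on those probes. If there is no such $N$, return the Dirac kernel.

{\it Fitting.} Minimize, to within $1/n$,
\begin{equation}\label{eq:fit}
\max_{i=1,2}\ \|\Gamma^0_{\Omega_i}-\Gamma_{k,e_i}\|_T
\end{equation}
over $k\in\KK$ and over edges $e_i$ with normal $\nu_{\Omega_i}$ and covariances in $\CC_M$. Choosing from a countable dense set makes this step measurable. The fitted kernel is our estimator $k_n$.

\section{Statistical Results}
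\begin{theorem}\label{thm:upper}
In the model of Section \ref{sec:model}, let $\sigma\ge0$ be fixed and assume (H1). The following hold almost surely as $n\to\infty$.
\begin{itemize}
\item[(a)] $k_n\to k_0$ weakly.
\item[(b)] If (H2) holds, then for every $\omega$ with $\hat k_0(\omega)\ne0$,
$$|\hat k_n(\omega)-\hat k_0(\omega)|=O(n^{-1/2+2/m}).$$
\item[(c)] If (H2) holds, $k_0$ lies in a known finite-dimensional space of measures, and \eqref{eq:fit} is restricted to that space, then $\|k_n-k_0\|_{TV}=O(n^{-1/2+2/m})$.
\end{itemize}
The implied constants may depend on the model, on $m$ and $\omega$, and on the realization.
\end{theorem}

Since $m$ is arbitrary, every exponent below $1/2$ is attained. The next theorem gives the limits that apply to all estimators, including those that know the scene.

\begin{theorem}\label{thm:lower}
Fix a scene and $\sigma>0$. For (a) and (b), also fix textures as in Section \ref{sec:model} and a kernel $k_0\in\KK$ supported in the interior of $B_S$. A \emph{deformation} is a family of models indexed by $\theta\in[0,\theta_0]$, $\theta_0>0$, that starts at this one. Its members have the same scene and the same flat regions, covariances in $\CC_{2M}$, and distinct kernels $k^\theta\in\KK$.
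\begin{itemize}
\item[(a)] If all contours are parallel segments, there is a deformation along which the law of $y$ is constant for every $n$.
\item[(b)] Let $\omega\neq0$ and $\hat k_0(\omega)\ne0$. There is a deformation, which preserves (H2), such that no estimator of $\hat k^\theta(\omega)$ has error $o_P(n^{-1/2})$ for every $\theta$.
\item[(c)] If all regions are flat and all contours are straight, no estimator is weakly consistent for every kernel in $\KK$, even when $x_n$ is known.
\end{itemize}
\end{theorem}

For scenes without flat regions, the two theorems give a dichotomy: consistent estimation is possible if and only if the contours are not all parallel segments.

The deformation in (b) also shows why the contours must be singled out. It changes the kernel while leaving the blurred image unchanged outside a fraction $O(1/n)$ of its area. The effective sample size is therefore the contour length $n$, and not the area $n^2$.

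\section{Discussion}
For piecewise stationary images, we have confirmed the suggestion of \cite{kbf} that a non-local selection of geometry leads to consistent kernel estimates without sparse gradients. Texture turns out to be a source of information. In a noisy polygonal scene with two contour directions, consistency is impossible when the regions are flat, and becomes possible once they all carry texture, however faint.

Several questions remain open. Lemma \ref{lem:rank} reduces each frequency line to a rank-two eigenproblem and one real parameter, which suggests replacing \eqref{eq:fit} by a spectral algorithm. Our constants are not uniform over kernels and textures. We have not treated contours that are flat on one side, or noise of unknown spectrum. Finally, our regions grow with the image. A scene made of ever more regions of bounded size would require pooling contours that are too short to be detected one at a time.

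\appendix

\section{Proof of Lemma \ref{lem:rank}}
As $t\to\pm\infty$, the function $v\mapsto\Gamma(t\nu+v,t\nu)$ converges pointwise to the stationary covariance with spectrum $|\hat K|^2\hat r_\pm$. This determines $J_\pm$.

Let $K_\xi(t)=\int K(s\tau+t\nu)e^{-is\xi}ds$. By \eqref{eq:gamma} and Fubini's theorem,
$$\int\Gamma(s\tau+t_1\nu,t_2\nu)e^{-is\xi}ds=\iint K_\xi(t_1-c-v_1)\,\overline{K_\xi(t_2-c-v_2)}\,\gamma(v_1,v_2)\,dv_1dv_2 .$$
Here $\gamma=\rho_\pm(v_1-v_2)$ on the quadrant $\{\pm v_1>0,\ \pm v_2>0\}$, and $\gamma=0$ on the other two quadrants. Inside each quadrant, $\gamma$ is constant in the direction $(1,1)$. Its distributional derivative in that direction consists of the jumps across the axes:
$$(\partial_1+\partial_2)\gamma=f(v_1)\,\delta(v_2)+\delta(v_1)\,\overline{f(v_2)},\qquad f=\rho_+\mathbf 1_{(0,\infty)}-\rho_-\mathbf 1_{(-\infty,0)} .$$
The transform of $f$ is $F_+-\overline{F_-}=\phi$, and the transform of $K_\xi(\cdot-c)$ is $u$. Therefore $A(\eta,\zeta)=u(\eta)\overline{u(\zeta)}\,(\phi(\eta)+\overline{\phi(\zeta)})$. \hfill$\square$

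\section{Proofs of Proposition \ref{prop:rigid} and Theorem \ref{thm:ident}}

{\it Proposition \ref{prop:rigid}.} The function $u$ is entire and nonzero, so its zeros are isolated. The function $\phi=\hat f$ is continuous and tends to $0$ at infinity. It is not identically zero, since $f=0$ would give $\rho_\pm=0$. Hence $u$ and $w$ are linearly independent, and the operator with integral kernel $A$ has rank two and range $\mathrm{span}(u,w)$.

If $A'=A$, then $u',w'$ is another basis of this range. Write
$$u'=au+bw,\qquad w'=\lambda u+dw .$$
Dividing $w'=u'\phi'$ by $u$ and using continuity gives $(a+b\phi)\phi'=\lambda+d\phi$ on $\RR$. Letting $\eta\to\infty$ gives $\lambda=0$. Comparing the coefficients of $u\otimes\bar w$ and $w\otimes\bar w$ in $A'=A$ gives $a\bar d=1$ and $\mathrm{Re}(b\bar d)=0$. Thus $b=i\beta a$ with $\beta$ real.

The rescaling
\begin{equation}\label{eq:scale}
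(u',F'_\pm)\mapsto(u'/a,\ |a|^2F'_\pm)
\end{equation}
preserves $A'$, $J'_-$ and \eqref{eq:ident}, so we may assume $a=d=1$. With $h=1+i\beta\phi$, we then have $u'=uh$ and $\phi'h=\phi$. It follows that $h(1-i\beta\phi')=1$, so $h$ never vanishes. From $J'_-=J_-$ we get $G'_-=G_-/|h|^2$. By \eqref{eq:ident},
$$1-i\beta F'=\frac1h-\frac{i\beta G_-}{|h|^2}=\frac{\overline{1+i\beta F}}{|h|^2},\qquad |1+i\beta F|^2=|h|^2+\beta^2G_+G_- .$$
These two identities give \eqref{eq:key}.

The left side of \eqref{eq:key} equals $i\beta(F-F')+\beta^2FF'$. It is the transform of an integrable function $q$ supported in $[0,\infty)$. The right side is real, so $q(-t)=\overline{q(t)}$, and therefore $q=0$. Since $G_+G_-\not\equiv0$, we conclude that $\beta=0$. \hfill$\square$

\medskip
{\it Theorem \ref{thm:ident}.} The set $\{\hat r_+\hat r_-\neq0\}$ is open and nonempty, and $\{\hat K\neq0\}$ is open and dense. Hence the good values of $\xi$ contain an interval. In particular $\DD\Gamma_{k,e}\not\equiv0$. This vector field is parallel to both $\nu$ and $\nu'$, so we may take $\nu'=\nu$.

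By Proposition \ref{prop:rigid} and $\hat g>0$, the functions $e^{-ic'\eta}\hat k'$ and $e^{-ic\eta}\hat k$ are proportional on each good line. Hence
$$\hat k\,\partial_\nu\hat k'-\hat k'\,\partial_\nu\hat k=i(c'-c)\,\hat k\,\hat k'$$
on an open strip, and so everywhere by analyticity. At the origin both transforms equal $1$ and both gradients vanish. This gives $c'=c$ and proves (a).

In (b), the ratio $\hat k'/\hat k$ has zero derivative in two independent directions near the origin. It therefore equals $1$ there, and $k'=k$ by analyticity. The spectra $|\hat K|^2\hat r_\pm$ then determine the covariances. \hfill$\square$

\section{Proof of Proposition \ref{prop:stable}}
The hypotheses and the decay of $\hat g$ give $u_n\to u$ and $w_n\to w$ in $L^2\cap L^\infty$, and $F_n\to F$ uniformly. Errors between functions are measured in $L^2$ below.

{\it Step 1: reduction to one parameter.} Let $\Pi$ be the orthogonal projection onto $\mathrm{span}(u,w)^\perp$. Since $\Pi A=0$, every fixed $v\in L^2$ satisfies
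$$\langle v,w_n\rangle\,\Pi u_n+\langle v,u_n\rangle\,\Pi w_n=\Pi A_nv=O(\delta_n).$$
Let $v$ run over the basis of $\mathrm{span}(u,w)$ dual to $(w,u)$. The coefficient matrix tends to the identity, so $\Pi u_n$ and $\Pi w_n$ are $O(\delta_n)$. Let $a_n\to1$ be the coefficient of $u$ in $u_n-\Pi u_n$, and rescale by $a_n$ as in \eqref{eq:scale}. Then
$$u_n=u+b_nw+O(\delta_n),\qquad w_n=\lambda_nu+d_nw+O(\delta_n),$$
with $b_n,\lambda_n\to0$ and $d_n\to1$. Comparing coefficients in $A_n=A+O(\delta_n)$ gives
$$\bar d_n+\lambda_n\bar b_n=1+O(\delta_n),\qquad \mathrm{Re}(b_n\bar d_n)=O(\delta_n).$$
Put $\beta_n=\mathrm{Im}\,b_n$, and write $\approx$ for equality up to $O(\delta_n)+o(|\beta_n|)$. The second relation gives $b_n\approx i\beta_n$, and the first then gives $d_n\approx1$. Thus
\begin{equation}\label{eq:expand}
u_n\approx u(1+i\beta_n\phi),\qquad w_n\approx u(\lambda_n+\phi).
\end{equation}

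{\it Step 2: linearization.} By \eqref{eq:ident}, $|u_n|^2F_n=w_n\bar u_n+J_{n,-}$. All factors are uniformly bounded, so we may insert \eqref{eq:expand}. Using $\phi-\bar\phi=F-\bar F$, $F_n\to F$ and $\lambda_n\to0$, we find
\begin{align*}
|u_n|^2F_n&\approx|u|^2\big(F_n+i\beta_nF^2-i\beta_n|F|^2\big),\\
w_n\bar u_n+J_{n,-}&\approx|u|^2\big(\lambda_n+F-i\beta_n|\phi|^2\big).
\end{align*}
Equating these and using \eqref{eq:ident} again,
\begin{equation}\label{eq:lin}
i\beta_n|u|^2G_+G_-\approx|u|^2\big(F_n-F-\lambda_n+i\beta_nF^2\big).
\end{equation}
The bracket on the right belongs to the Hardy space $H^\infty$ of the lower half-plane.

{\it Step 3: a positive distance.} Let $\Delta$ be the $L^2$ distance from $|u|^2G_+G_-$ to the subspace $|u|^2H^\infty$. We claim that $\Delta>0$. We use Smirnov's theorem \cite[Theorem 2.11 and Chapter 11]{duren}: if $f\in H^2$, if $E\in H^\infty$ is outer, and if $f/E\in L^2(\RR)$, then $f/E\in H^2$.

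The function $u$ is the transform of a nonzero smooth compactly supported function. Hence $e^{-it_0\eta}u\in H^2\cap H^\infty$ for large $t_0$. Let $E$ be the square of its outer factor, so that $E\in H^2\cap H^\infty$ is outer and $|E|=|u|^2$ on $\RR$. If $\Delta=0$, then $EG_+G_-$ is an $L^2$ limit of elements of $EH^\infty\subset H^2$, and so lies in $H^2$. Also $G_+G_-\in L^2$, because $\rho_\pm\in L^1\cap L^2$. Smirnov's theorem gives $G_+G_-\in H^2$. A real function in $H^2$ is zero, which contradicts goodness.

{\it Conclusion.} By \eqref{eq:lin}, $|\beta_n|\Delta\le O(\delta_n)+o(|\beta_n|)$, so $\beta_n=O(\delta_n)$. Undoing the rescaling in \eqref{eq:expand} gives $\|u_n-a_nu\|_{L^2}=O(\delta_n)$. This difference is the transform of a function supported in a fixed interval. Its $C^1$ norm is therefore at most a constant times its $L^2$ norm. \hfill$\square$

\section{Proof of Theorem \ref{thm:upper}}
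Put $\epsilon_n=n^{1/(2m)}\ell^{-1/2}=n^{-1/2+3/(2m)}$. We use three consequences of \eqref{eq:gamma}. They hold uniformly over $k\in\KK$ and covariances in $\CC_M$.
\begin{itemize}
\item[(E1)] $|\Gamma_{k,e}|+|\nabla\Gamma_{k,e}|\le Ce^{-|a-b|/M}$.
\item[(E2)] $\DD\Gamma_{k,e}(a,b)=0$ unless $a$ or $b$ is within $R$ of the boundary line. Indeed, $\Gamma_{k,e}$ is otherwise locally stationary or locally zero. Hence $W(\Gamma_{k,e})\le Ce^{-|c|}$.
\item[(E3)] If two partitions agree in $B_{T+R}$ outside a strip of width $\delta$, the resulting first and second moments of $z$ differ by $O(\delta)$ in $\|\cdot\|_T$, for fixed means. So the moments of an edge are $O(1)$-Lipschitz in $c$ and $O(T)$-Lipschitz in $\nu$.
\end{itemize}

By Sard's theorem, almost every probe avoids the endpoints of the contours and meets the contours transversally, at finitely many \emph{crossings}. A probe meets any given subarc with positive probability. By (H1), there is almost surely a least $N_*$ such that the first $N_*$ probes have two textured crossings with non-parallel tangents. We condition on the probes and consider windows on the first $N_*$ of them.

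\begin{lemma}\label{lem:conc}
Almost surely, for all large $n$, all windows and all $i$, the averages $\langle z(\cdot+a)\rangle_i$ and $\langle z(\cdot+a)z(\cdot+b)\rangle_i$ are within $\epsilon_n$ of their expectations in $\|\cdot\|_T$.
\end{lemma}

{\it Proof.} Let $V=\langle z_1(\cdot+a)z_2(\cdot+b)\rangle_i$, where each of $z_1,z_2$ is the constant $1$ or a partial derivative of $z$ of order at most two. Their means are bounded. Mixed cumulants of independent fields vanish. Hence the joint cumulant of $j\ge2$ such values at points $q_1,\dots,q_j$ is at most
$$C\,\mu_j\big((q_1+B_R)\times\dots\times(q_j+B_R)\big)$$
in absolute value. The measure $\mu_j$ has as density the sum of the absolute cumulant functions of the textures. For $j=2$ we add Lebesgue measure on the diagonal, to account for the noise. The mass of $\mu_j$ is uniformly bounded when one variable is confined to a disc of radius $R$.

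A given point belongs to $p_s+a+B_R$ only for $s$ in an interval of length $2R$. So a cumulant evaluated at points of the form $p_{s_l}+a$ or $p_{s_l}+b$ stays bounded after integration over any proper subset of the distinct parameters $s_l$ that occur in it.

We now apply the Leonov--Shiryaev formula \cite[Theorem 2.3.2]{brillinger}. It states that the joint cumulant of $j$ products is the sum, over those partitions of all the factors that connect the $j$ products, of the products of the block cumulants. Order the blocks so that each one after the first shares a parameter with an earlier one. Integrate from the last block to the first, each time over the parameters that first appear in that block, and leave one parameter of the first block free. Each step costs a constant, and the free parameter contributes $O(\ell)$. The $j$th cumulant of $V$ is thus $O(\ell^{1-j})$. Consequently $\mathbb E|V-\mathbb EV|^{2q}=O(\ell^{-q})$ for every integer $q\ge1$.

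For $q>2$, the Sobolev space $W^{2,2q}$ on $B_T\times B_T$ embeds in $C^1$, uniformly in $T\ge1$. By Markov's inequality, each deviation in the lemma exceeds $\epsilon_n$ with probability $O(T^4n^{-q/m})$. Take $q>m(m+3)$, sum over the windows, and apply the Borel--Cantelli lemma. \hfill$\square$

\medskip
The rest of the proof is deterministic on this event.

\begin{lemma}\label{lem:select}
For large $n$, every accepted window $\Omega$ can be assigned a textured crossing, with normal $\nu$ and covariances $r_\pm$, and an offset $c$, such that $e=(\nu,c,r_+,r_-)$ satisfies
$$|\nu_\Omega-\nu|=O(T/L),\qquad\|\Gamma^0_\Omega-\Gamma_{k_0,e}\|_T=O(Tn^{-1/m}+\epsilon_n).$$
Under (H2) the second bound improves to $O(\epsilon_n)$. Conversely, every textured crossing has an accepted window with $W(\Gamma^0_\Omega)$ bounded away from zero.
\end{lemma}

{\it Proof.} For large $n$, the contours in the strip $|s|\le3L$ are graphs $t=nf(s/n)$, one for each crossing. The functions $f$ are fixed and smooth, and the graphs are at mutual distances of order $n$.

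{\it Accepted windows follow a contour.} If the $i$th piece stays farther than $T+R$ from the contours, its first two moments are stationary. Lemma \ref{lem:conc} then gives $W(\Gamma^i_\Omega)=O(\epsilon_n)$, and the window is rejected. So each piece of an accepted window comes within $O(T)$ of a graph. It is the same graph for all pieces, because $P$ and the graphs vary by $O(L\log n)=o(n)$.

Let $d(s)=nf(s/n)-P(s)$. Then $d=O(T)$ at $m+1$ points that are $L/(2m)$-separated, and $d^{(m+1)}=O(n^{-m})=O(L^{-m-1})$. Taylor's formula and Lagrange interpolation give
\begin{equation}\label{eq:hug}
d^{(j)}=O(TL^{-j})\quad\text{on }[-2L,2L],\qquad0\le j\le m .
\end{equation}
The case $j=1$ bounds $|\nu_\Omega-\nu|$.

{\it Comparison with a straight edge.} Let $\nu(s)$ be the upward normal to the graph at abscissa $s$. Let $\theta(s)$ be its angle from the $t$-axis, and put $c(s)=d(s)\cos\theta(s)$. In coordinates centered at $p_s$, the tangent line defines the edge $e(s)=(\nu(s),c(s),r_+,r_-)$. Within $B_{T+R}$ the contour deviates from this line by $O(T^2/n)$. By (E3), the first two moments of $z(p_s+\cdot)$ are within $O(T^2/n)$ of those of $e(s)$, taken with the same means.

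Along one piece, $\theta$ varies by $O(\ell/n)$ and $c$ by $O(T\ell/L)$. By (E3) and Lemma \ref{lem:conc},
\begin{equation}\label{eq:rough}
\|\Gamma^i_\Omega-\Gamma_{k_0,e(iL/m)}\|_T=O(Tn^{-1/m}+\epsilon_n).
\end{equation}
We take $e=e(0)$.

{\it The bias under (H2).} In the integrals defining the moments of an edge, substitute $p=\mathrm{Rot}_\theta(p'+(0,c))$, and likewise for $q$. The half-planes become fixed. The parameters then enter only through the smooth function $K$ and through $r_\pm(\mathrm{Rot}_\theta(p'-q'))$. By (H2), the derivatives of the moments in $(\theta,c)$ of order at most $m$ are $O(T^m)$ in $\|\cdot\|_T$. By \eqref{eq:hug}, the $j$th derivative of $v\mapsto(\theta(\ell v),c(\ell v))$ is $O(Tn^{-j/m})$ for $1\le j\le m$. By the chain rule, the $m$th derivative of the moments with respect to $v$ is $O(T^{2m}/n)$. Averaging against $\psi$ cancels the Taylor terms of orders $1,\dots,m-1$. The bias is therefore $O(T^{2m}/n)$, and the total error is $O(\epsilon_n)$.

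{\it The crossing is textured.} Acceptance, \eqref{eq:rough} and (E2) give $|c(0)|=O(\log\log n)$. The points $a=\pm T\nu_\Omega/2$ thus lie on opposite sides of the edge, farther than $R$ from it. There $\Gamma_{k_0,e}(a,a)=(2\pi)^{-2}\int|\hat K|^2\hat r_\pm$. This constant is positive exactly when $r_\pm\ne0$. So the variance test is passed exactly at textured crossings.

{\it The converse.} At a textured crossing, let $P$ be the Taylor polynomial of degree $m$ of $nf(s/n)$ at $0$, with its coefficients $\alpha_j$ rounded to integers. This defines a window with $d^{(j)}=O(L^{-j})$, so \eqref{eq:rough} holds with bounded offsets. A textured edge has $\DD\Gamma_{k_0,e}\not\equiv0$, as shown in the proof of Theorem \ref{thm:ident}. By continuity and compactness in $(\nu,c)$, all $m+1$ weights are bounded below. The variance test is passed as above. \hfill$\square$

\medskip
{\it Proof of (a).} By Lemma \ref{lem:select}, the weights of accepted windows are bounded above. Pairs on fewer than $N_*$ probes have score $O(T/L)$, while the best score on $N_*$ probes is bounded below. So $N=N_*$ for large $n$, and the selected weights and determinant are bounded below. The edges $e_{n,1},e_{n,2}$ assigned to the selected windows therefore have non-parallel normals. By (E2), they have bounded offsets.

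Replacing a normal $\nu_\Omega$ by $\nu$, or conversely, changes a model covariance by $O(T^2/L)=o(\epsilon_n)$, by (E3). With this replacement the true model is a candidate in \eqref{eq:fit}. Let $e'_{n,i}$ be the fitted edges, with their normals replaced by the true ones. The triangle inequality gives
\begin{equation}\label{eq:close}
\|\Gamma_{k_n,e'_{n,i}}-\Gamma_{k_0,e_{n,i}}\|_T=o(1),\quad\text{and }O(\epsilon_n)\text{ under (H2)}.
\end{equation}
By (E2), the fitted offsets are also bounded.

Every subsequence has a further subsequence on which the two crossings are fixed and $k_n$, the fitted covariances and all offsets converge. Passing to the limit in \eqref{eq:close} gives the hypothesis of Theorem \ref{thm:ident}(b). Hence $k_n\to k_0$ along it, and $e'_{n,i}$ has the same limit as $e_{n,i}$. This proves (a).

\medskip
{\it Proof of (b).} It suffices to prove the bound $O(T^2\epsilon_n)$ along each such further subsequence. Let $\nu_1,\nu_2$ be its two normals. Consider a frequency line parallel to $\nu_i$ on which $\hat k_0\not\equiv0$. It is good, because (H2) makes $G_\pm$ nonzero analytic functions.

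By (E1) and (E2), the integrand defining $A$ is at most $Ce^{-(|s|+|t_1|+|t_2|)/C}$, for both the fitted and the true model. Use this bound outside the cube $|s|,|t_1|,|t_2|\le T/2$, and \eqref{eq:close} inside it. By Plancherel's theorem, the two functions $A$ differ by $O(T^2\epsilon_n)$ in $L^2$. The stationary covariance of the negative side equals $\Gamma(v-T\nu_i/2,-T\nu_i/2)$ for $|v|\le T/4$, and it decays exponentially. So the same bound holds for the two functions $J_-$.

Translate both edges so that the true offset is zero. This preserves the two $L^2$ distances, and the fitted offset becomes a number $c_{n,i}\to0$. Proposition \ref{prop:stable} and $\hat g>0$ give
$$e^{-ic_{n,i}\eta}\,\hat k_n=a_n\hat k_0+O(T^2\epsilon_n),$$
in $C^1$ on bounded parts of the line. On the line through the origin, evaluate this relation and its derivative at $\eta=0$. Both kernels have mass one and barycenter zero, so $a_n=1+O(T^2\epsilon_n)$ on that line and $c_{n,i}=O(T^2\epsilon_n)$. On each of the lines considered, we thus have $\hat k_n=a_n\hat k_0+O(T^2\epsilon_n)$ locally, with $a_n$ depending on the line.

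Now let $\hat k_0(\omega)\ne0$. The zeros of $\hat k_0$ on $\RR\nu_1$ and on $\omega+\RR\nu_1$ are isolated. Choose a line parallel to $\nu_2$ that meets both at points where $\hat k_0\neq0$. At each intersection the two scalars $a_n$ agree up to $O(T^2\epsilon_n)$. Hence $a_n=1+O(T^2\epsilon_n)$ on $\omega+\RR\nu_1$. Since $T^2\epsilon_n=O(n^{-1/2+2/m})$, this proves (b).

\medskip
{\it Proof of (c).} The preceding arguments apply unchanged to the restricted fit. A compactly supported measure whose transform vanishes on the open set $\{\hat k_0\ne0\}$ is zero. So finitely many frequencies in this set define a norm on the span of the admissible kernels. Apply (b) at these frequencies and use the equivalence of norms. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}
Let $\mu$ be a symmetric probability measure, other than the Dirac mass $\delta$, with $\mathrm{supp}\,k_0+\mathrm{supp}\,\mu\subset B_S$. Put $h_\theta=\delta+\theta(\mu-\delta)$. For small $\theta$, the Neumann series gives a convolution inverse, and $\int e^{|p|}\,d|h_\theta^{-1}|\to1$ as $\theta\to0$. Define
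$$k^\theta=k_0\star h_\theta,\qquad X_j^\theta=h_\theta^{-1}\star X_j .$$
For small $\theta_0$ this is a deformation. Indeed, the cumulants remain integrable, the covariances $h_\theta^{-1}\star h_\theta^{-1}\star r_j$ lie in $\CC_{2M}$, and the spectra keep their zeros.

Fix $\theta,\theta'$ and let $Y_j=h_\theta^{-1}\star h_{\theta'}^{-1}\star X_j$. Then $X_j^\theta=h_{\theta'}\star Y_j$ and $X_j^{\theta'}=h_\theta\star Y_j$. Expanding, we find that the two noiseless blurred images differ by
\begin{equation}\label{eq:comm}
(\theta-\theta')\;k_0\star\sum_j\Big[\mu\star(\mathbf 1_{nU_j}Y_j)-\mathbf 1_{nU_j}(\mu\star Y_j)\Big].
\end{equation}
The sum vanishes at $p$ whenever $p$ and $p+\mathrm{supp}\,\mu$ lie in one region.

{\it (a)} Take $\mu$ uniform on a short segment parallel to the contours. Then \eqref{eq:comm} vanishes almost everywhere on the observed domain.

{\it (b)} Take $\mu$ uniform on a small disc. Radial convolutions commute with rotations, so (H2) is preserved. The sum in \eqref{eq:comm} has bounded second moment and is supported in a set of area $O(n)$. The expected squared $L^2$ norm of \eqref{eq:comm} is therefore $O(n(\theta-\theta')^2)$.

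Two deterministic signals in white noise have Kullback--Leibler divergence equal to their squared $L^2$ distance divided by $2\sigma^2$. By joint convexity, the divergence between the two laws of $y$ is $O(n(\theta-\theta')^2)$. By Pinsker's inequality, for a small $c>0$ the laws at $\theta$ and $\theta+cn^{-1/2}$ have total variation distance at most $1/2$.

The map $\theta\mapsto\hat k^\theta(\omega)$ is affine, with nonzero slope $\lambda=\hat k_0(\omega)(\hat\mu(\omega)-1)$. Let $\pi_n(\theta)$ be the probability that a given estimator errs by at least $c|\lambda|n^{-1/2}/2$. Le Cam's two-point bound \cite{tsybakov} gives
$$\pi_n(\theta)+\pi_n(\theta+cn^{-1/2})\ge1/2 .$$
Integrating in $\theta$ yields $\liminf_n\int_0^{\theta_0}\pi_n\ge\theta_0/4$. By dominated convergence, $\pi_n$ cannot tend to zero at every $\theta$.

{\it (c)} We use the classical invisible functions of finite-angle tomography \cite{smith}. A related ambiguity for Gaussian blur at line crossings appears in \cite{sarkar}. Let $\tau_1,\dots,\tau_l$ be the contour directions. Take a smooth $k\in\KK$ that is positive on the support of a nonzero bump $\chi$, and set
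$$k'=k+\theta\,\partial_1^2\,\partial_{\tau_1}\cdots\partial_{\tau_l}\chi .$$
For small $\theta>0$ this is a different element of $\KK$.

Suppose that $p+B_S$ contains no contour endpoint and meets at most one contour. Then $x_n$ is constant on that disc, or constant along one of the directions $\tau_i$, so $(k'-k)\star x_n(p)=0$. The remaining points lie within a bounded distance of the finitely many endpoints. Hence $\|(k'-k)\star x_n\|_{L^2}$ is bounded in $n$. The total variation distance between the two Gaussian laws of $y$ stays bounded away from $1$, so no estimator is consistent under both. \hfill$\square$

\end{document}
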